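# Which Reparameterizations Make LoRA Efficiently Learnable? A Dichotomy for the Mixture-of-Experts Model with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Truong et al. (2025) model a LoRA-adapted attention head as a softmax mixture of linear experts. They argue that sharing the query and value adapters turns an exponential cost into a polynomial one. We determine when such a gap exists for learning the adapted function. We assume standard Gaussian inputs in dimension $d$ and adapters with a common down-projection of rank $r$. We consider every reparameterization in which two linear output maps, common to all experts, generate the query and value adapters from a shared trunk.

If the value adapter determines the adapter's effect on the gate, we give an algorithm that uses $d\,\Lambda^{O(h+r)}$ samples and $d^3\Lambda^{O(h+r)}$ time, for any number of experts. Here $h$ is the head dimension, and $\Lambda$ bounds $h$, $r$, the norms, the conditioning, the noise and the inverse accuracy. Every other polynomially conditioned reparameterization with a nonzero value map, including plain LoRA, has statistical query complexity $2^{\Omega(d)}$, and learning it in polynomial time would break Learning with Errors. This holds at rank three and constant accuracy, with polynomially many experts of polynomial norm. We also show that exponential dependence on $h$ is necessary for statistical query learners. In this model, sharing replaces the embedding dimension by the head dimension in the exponent.

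## 1. Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2022) fine-tunes a pre-trained model by adding low-rank matrices to a few of its weights, usually the query and value projections. Several recent methods generate these matrices from shared parameters and report large gains when data are scarce. The theory offered for RepLoRA (Truong et al., 2025) views an attention head as a mixture of experts (MoE). Its message is that sharing makes an exponentially expensive problem polynomial.

That analysis leaves two questions open. The first is whether the unshared model is hard to learn at all. The lower bound of Truong et al. rests on splitting an expert into two with equal gates and opposite changes of value. This split does not change the regression function, so the bound reflects non-identifiability. The second is whether the shared model can be learned efficiently, since the upper bounds concern a global minimizer of a nonconvex loss. Behind both lies a design question: which forms of sharing help?

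We answer these questions for Gaussian inputs and linear output maps. Let $W_Q$ and $W_V$ be the maps that produce the two adapters from the trunk, and let $M_K$ be the frozen key projection. The deciding condition is

$$
\ker W_V\subseteq\ker(M_K^\top W_Q). \tag{1}
$$

It says that any change of the trunk that the gate can see also changes the value adapter.

**Contributions.**

**(i)** Under (1), we learn the regression function and a low-dimensional subspace that carries both the routing and the output. For fixed head dimension and joint adapter rank, the sample size is linear in $d$. The running time is polynomial in $d$, the norms, the conditioning and the inverse accuracy. The experts may be arbitrarily many, and they need no separation or minimum weight.

**(ii)** If (1) fails, $W_V\ne0$, and the maps are polynomially conditioned, we prove an unconditional $2^{\Omega(d)}$ statistical query (SQ) lower bound. We also give a reduction from Learning with Errors (LWE), which applies to all algorithms. The hard instances have rank three and polynomial size and norm.

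**(iii)** Under (1), the same lower bounds hold with $\operatorname{rank}(M_K^\top W_Q)$ in place of $d$. At constant adapter rank, our algorithm therefore has the optimal SQ exponent up to a logarithmic factor. In particular, tied adapters remain hard in the square model with identity key.

The main tool is an inequality, Proposition 6.1. Under (1), the label reveals the radial derivative of the gate's log-partition function. Together with convexity, this forces all routing outside a known subspace to appear in a weighted second moment.

**Organization.** Sections 2 and 3 give related work and background. Section 4 defines the model, Section 5 states the results, and Section 6 presents the algorithm. Section 7 concludes. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a function, $\|f\|_2^2=\mathbb E|f(x)|^2$ with $x\sim N(0,I_d)$. The orthogonal projector onto a subspace $S$ is $\Pi_S$, and $M^+$ is the pseudoinverse of $M$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

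## 2. Related Works

**Reparameterized adapters.** The MoE analysis of reparameterization was developed for prefix tuning by Le et al. (2025), for LoRA by Truong et al. (2025), and for sharing across heads by Diep et al. (2025). These papers build on Nguyen et al. (2024) and study parameter estimation by least squares in fixed dimension. We use their modeling idea but none of their theorems. In a different architecture, Shalev-Shwartz et al. (2017) showed that weight sharing can speed up gradient descent exponentially. Our lower bounds do not depend on the optimizer.

**Learning experts and attention.** Makkuva et al. (2019), Kawata et al. (2025), and Liao and Kyrillidis (2025) give algorithms for MoE models under structural assumptions on the experts and gates. Chen and Li (2024) give an algorithm for multi-head attention, together with SQ and cryptographic lower bounds for many heads. Our lower bounds need only one head, with expert-specific adapters.

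**Multi-index models.** Our statistic is a weighted version of principal Hessian directions (Li, 1992). The use of convexity to make a relevant subspace visible in second moments goes back at least to Vempala (2010). Growing a subspace from conditional moments is the strategy of Chen et al. (2021), Diakonikolas et al. (2025a,b), and Damian et al. (2025). Diakonikolas et al. also finish by regression on a grid, as we do.

These general results assume a quantitative lower bound on a conditional moment, or have constants that depend on the link function. For homogeneous Lipschitz functions, Diakonikolas et al. (2025b) verify the condition at a cost exponential in the Lipschitz constant. Such a cost could not separate shared from unshared adapters, whose hard instances have polynomial norm. Proposition 6.1 supplies a bound that is polynomial in the norm and uniform over the class.

**Periodic functions.** Hardness from a hidden periodic direction appears in Song et al. (2017) and Shamir (2018). Its connection to lattices is due to Bruna et al. (2021), Song et al. (2021), and Gupte et al. (2022), whose passage from LWE to Gaussian samples we adapt. What is new in our lower bounds is the realization of such a function under each sharing constraint, without leaking the hidden direction.

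## 3. Preliminaries

**Learning.** A learner receives independent samples

$$
x\sim N(0,I_d),\qquad y=f(x)+\nu\xi,\qquad \xi\sim N(0,I_h),
$$

where $\xi$ is independent of $x$. It learns a class to accuracy $\epsilon$ if, for each $f$ in the class, it returns $\hat f$ with $\|\hat f-f\|_2\le\epsilon$ with probability at least $2/3$. Its running time includes one evaluation of $\hat f$. As usual, we suppress the rounding of real numbers to polynomially many bits.

**Statistical queries.** An SQ learner (Kearns, 1998) adaptively chooses functions $\phi(x,y)\in[-1,1]$. It receives each $\mathbb E\phi$ up to an adversarial error $\tau$, the tolerance. Simulating such a query takes about $\tau^{-2}$ samples in general. The SQ complexity of a learner is the larger of its number of queries and $1/\tau$.

**Learning with Errors.** In $\mathrm{LWE}(n,q)$, one must distinguish uniform samples in $\mathbb Z_q^n\times\mathbb Z_q$ from samples $(a,\langle a,s\rangle+\eta \bmod q)$ with $a$ uniform. We take the entries of the secret $s$ and the independent errors $\eta$ to be integers in $[-n,n]$.

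Up to exponentially rare events, this includes standard LWE with Gaussian secret and errors of width $\Theta(\sqrt n)$ (Regev, 2009; Applebaum et al., 2009). That problem is conjectured to need superpolynomial time for all polynomial prime moduli. The subexponential conjecture says that, for some $c>0$, it needs time $2^{n^c}$ for prime moduli up to $2^{n^c}$.

## 4. Reparameterizations from the Perspective of MoE

Let $M_Q,M_K,M_V\in\mathbb R^{h\times d}$ be the frozen projections of a head. As in the regression model of Truong et al. (2025), all experts read one input $x$. Expert $j$ has its own adapters $\Delta^Q_j,\Delta^V_j$ and bias $c_j$. Its score and output are

$$
\langle(M_Q+\Delta_j^Q)x,\ M_Kx\rangle+c_j
\qquad\text{and}\qquad (M_V+\Delta_j^V)x .
$$

The term with $M_Q$ cancels in the softmax, and $M_Vx$ can be subtracted from the label.

A reparameterization generates both adapters from a trunk $H_j\in\mathbb R^{t\times d}$:

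$$
\Delta_j^Q=W_QH_j,\qquad \Delta_j^V=W_VH_j,\qquad H_j=C_jA .
$$

The down-projection $A\in\mathbb R^{r\times d}$ is unknown and common to all experts. We may take its rows to be orthonormal. Plain LoRA is the case $W_Q=[I\ \ 0]$, $W_V=[0\ \ I]$. The tied model analyzed for RepLoRA is $W_Q=W_V=I$.

Put $G=M_K^\top W_Q$ and $W=W_V$, and call $(G,W)$ the *rule*. After rescaling the trunks, we may assume $\|G\|,\|W\|\le1$. The regression function becomes

$$
f(x)=\sum_{j=1}^L\pi_j(x)\,WH_jx,\qquad
\pi_j(x)=\frac{\exp(x^\top GH_jx+c_j)}{\sum_{i=1}^L\exp(x^\top GH_ix+c_i)}. \tag{2}
$$

Let $\mathcal F(G,W;r,R)$ be the class of these functions with $\|H_j\|_F\le R$, any finite $L$, and any biases.

We have kept the matrix shapes of Section 4 of Truong et al. Their Section 5 uses square matrices and omits the transpose on the value update. The two tied models agree when $h=d$ and $M_K=I$, which is the case their proofs treat. If the experts have unrelated trunks of rank $r_0$, one can take $r\le Lr_0$.

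**Definition 4.1.** A rule is *value-determined* if $\ker W\subseteq\ker G$, which is condition (1). Its *exponent* is

$$
\kappa=\begin{cases}\operatorname{rank}G&\text{if the rule is value-determined},\\ d&\text{otherwise.}\end{cases}
$$

A rule is *$\chi$-conditioned* if the nonzero singular values of $G$, of $W$, and of the restriction of $G$ to $\ker W$ all lie in $[1/\chi,1]$.

A value-determined, $\chi$-conditioned rule satisfies

$$
G=\Gamma W,\qquad \Gamma:=GW^+,\qquad \|\Gamma\|\le\chi. \tag{3}
$$

## 5. Theoretical Analysis: With and Without Value-Determined Gates

### 5.1. Without Value-Determined Gates: Exponential Complexity

We state the lower bound in terms of $\kappa$, so that it also shows the limits of value-determined rules.

**Theorem 5.1.** *Fix $\gamma\ge0$. There are constants $n_0$ and $C$, depending only on $\gamma$, such that the following holds. Let $(G,W)$ be a $\chi$-conditioned rule with $W\neq0$. Put $n=\kappa-2$, and assume $n\ge n_0$ and $\chi\le n^\gamma$. Consider learning the members of $\mathcal F(G,W;3,n^{13+2\gamma})$ that have $L\le n^9$ and $|c_j|\le 2n^2$, with $\nu=1$, to accuracy $10^{-3}$. The learner may know the rule.*

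*(a) Every SQ learner has complexity at least $2^{n/4}$.*

*(b) A learner that uses $m$ samples, $1\le m\le2^n$, and time $T$ yields a distinguisher for $\mathrm{LWE}(n,q)$ with advantage at least $1/2$, for every $q\ge mn^C$. The distinguisher uses $m+O(1)$ samples and time $O(T)+m\operatorname{poly}(d,h,t,\log q)$.*

The proof is in Appendix A.1. Suppose that (1) fails and that $h,t,\chi$ are polynomial in $d$. Then the two LWE conjectures rule out polynomial time and time $2^{d^{c'}}$ for some $c'>0$, respectively.

### 5.2. With Value-Determined Gates: Polynomial Complexity

**Theorem 5.2.** *Let $(G,W)$ be value-determined and $\chi$-conditioned, and let $f\in\mathcal F(G,W;r,R)$. Suppose the learner is given $r,R,\chi,\nu,\epsilon$ and a subspace $\mathcal K\supseteq\operatorname{range}G$ of dimension $k\geq1$. Put*

$$
\Lambda=\max\{2,h,k,r,R,\chi,\nu,1/\epsilon\}.
$$

*The algorithm of Section 6 uses $d\,\Lambda^{O(k+r)}$ samples and $d^3\Lambda^{O(k+r)}$ operations. With probability at least $0.9$, it returns a function $\hat f$ and a subspace $\hat S\supseteq\mathcal K$ of dimension at most $k+4r$ such that*

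$$
\|\hat f-f\|_2\le\epsilon,\qquad
\|f-f\circ\Pi_{\hat S}\|_2\le\epsilon,\qquad
\mathbb E\,\mathrm{KL}\big(\pi(x)\,\|\,\pi(\Pi_{\hat S}x)\big)\le\epsilon^2 .
$$

*It can also be run as an SQ learner of complexity $d^2\Lambda^{O(k+r)}$.*

The proof is in Appendix A.3. The row space of the frozen key is always a valid choice of $\mathcal K$, so one can take $k\le h$. With this choice the learner does not need to know $W_Q$ or $W_V$.

The last two guarantees recover the part of the down-projection that matters. Replacing every $H_j$ by $H_j\Pi_{\hat S}$ nearly preserves both the output and the whole routing distribution. If the rule is known, one can also return adapters.

**Corollary 5.3.** *In the setting of Theorem 5.2, suppose that $(G,W)$ is known. With probability at least $0.8$, one can find $\tilde f\in\mathcal F(G,W;k+4r,R)$ with $\|\tilde f-f\|_2\le\epsilon$ in time $\operatorname{poly}(d,t)\,\Lambda^{O((h+k+r)^2)}$.*

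The proof is in Appendix A.4.

### 5.3. The Dichotomy

**Corollary 5.4.** *Under the hypotheses of Theorem 5.1, assume also that $h\le\kappa^{O(1)}$. The optimal SQ complexity of the problem in that theorem lies between*

$$
2^{\Omega(\kappa)}\qquad\text{and}\qquad d^2\,2^{O(\kappa\log\kappa)},
$$

*where the constants depend only on the polynomial bounds.*

*Proof.* The lower bound is Theorem 5.1(a). For a value-determined rule, apply Theorem 5.2 with $\mathcal K=\operatorname{range}G$. For any other rule, run only the regression step of the algorithm, with $S=\mathcal K=\mathbb R^d$. Its analysis, Step 3 of Appendix A.3, does not use (3). ∎

For a nonzero key, the exponents of the basic rules are as follows.

| Reparameterization | Exponent $\kappa$ |
|---|---|
| Plain LoRA, even with a common down-projection | $d$ |
| Tied query and value adapters | $\operatorname{rank}M_K\le h$ |
| Separate output maps with $W_V$ injective | at most $t\le h$ |
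| Generic separate output maps with trunk width $t>h$ | $d$ |
| Tied adapters with $h=d$ and $M_K=I$ | $d$ |

For example, take a unit key with $h=1$, and let $r=3$, $R=d^{13}$, $\nu=1$ and $\epsilon=10^{-3}$. Plain LoRA then has exponential SQ complexity, while the tied model is learnable in polynomial time.

The table also shows that equating the two output maps is a substantive restriction. A shared trunk alone does not make learning efficient.

## 6. Learning by Radially Weighted Hessians

Assume (3), and define the log-partition function of the gate:

$$
F(x)=\log\sum_j\exp(x^\top GH_jx+c_j).
$$

Two facts drive the algorithm. For every rule, $F$ is convex along $\mathcal K^\perp$, because the scores are affine in those directions. For a value-determined rule, the label also reveals one derivative of $F$:

$$
\langle x,\nabla F(x)\rangle=2\langle x,\Gamma f(x)\rangle. \tag{4}
$$

Fix a subspace $S\supseteq\mathcal K$, and write $P=I-\Pi_S$, $u=\Pi_Sx$ and $w=Px$. We measure the routing that takes place outside $S$ by

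$$
\mathcal D(S)=\mathbb E\operatorname{tr}\big(P\,\nabla^2F(x)\,P\big).
$$

Let $x_1,\dots,x_k$ be orthonormal coordinates on $\mathcal K$. For $\lambda_0\in(0,1)$, $i\le k$ and $l\le h$, define

$$
\omega(u)=\int_{\lambda_0}^1\lambda^{-\dim S}e^{-(\lambda^{-2}-1)|u|^2/2}\,d\lambda,
\qquad
T_{il}(S)=\mathbb E\big[\omega(u)\,x_i\,y_l\,(ww^\top-P)\big].
$$

The weight $\omega$ simulates shrinking the known coordinates toward the origin.

**Proposition 6.1.** *Under (3), every $f\in\mathcal F(G,W;r,R)$ and every $S\supseteq\mathcal K$ satisfy*

$$
\mathbb E\,\mathrm{KL}\big(\pi(x)\,\|\,\pi(\Pi_Sx)\big)\ \le\ \mathcal D(S)\ \le\ \lambda_0^3R^2\dim S+2\chi\sum_{i,l}|\operatorname{tr}T_{il}(S)| .
$$

*Moreover, $\mathcal D(S)$ does not increase when $S$ is enlarged.*

The proof is in Appendix A.2. The proposition leads to the following algorithm, whose parameters are set in Appendix A.3.

1. Start with $S=\mathcal K$.
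2. Estimate all $T_{il}(S)$ from fresh samples. If some estimate has an eigenvalue of magnitude above a threshold $\tau$, add a corresponding eigenvector to $S$ and repeat. Run at most $3r$ rounds.
3. Partition a large cube in $S$ into small cells. On each cell, fit a function that is affine in $w$. This gives $\hat f$.
4. Add to $S$ the top $r$ principal directions of the fitted slopes. This gives $\hat S$.

## 7. Conclusion

In the Gaussian MoE model of an adapted head, reparameterization can turn exponential complexity into polynomial complexity. At fixed head dimension and rank, among polynomially conditioned linear rules with a nonzero value map, it does so exactly when the value adapter determines the gate. The exponential side is unconditional for SQ learners and follows from subexponential LWE for general ones.

Like those of Truong et al., our results compare model classes. They do not analyze gradient descent or attention over distinct tokens. They also do not cover nonlinear output maps, or the untransposed square tied model with a general key. The exponent $O(h+r)$ is too large for the algorithm to be practical at common head sizes. Whether gradient training can exploit identity (4) remains open.

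## A. Proofs of Theoretical Results

### A.1. Proof of Theorem 5.1

Notation introduced in this proof is local to it. We take $n$ large, and exponents in $n^{O(1)}$ may depend on $\gamma$.

We will choose $n+2$ orthonormal vectors, namely $e_1,e_2$ and the columns of a matrix $U\in\mathbb R^{d\times n}$. For a secret $s\in\mathbb Z^n\cap[-n,n]^n$, put

$$
p=\langle e_1,x\rangle,\quad p'=\langle e_2,x\rangle,\quad w=U^\top x,\quad \zeta=n^2Us,\quad z=\langle\zeta,x\rangle .
$$

Since $|\zeta|\le n^{7/2}$, the event $E_s=\{|p|\le n,\ |p'|\le n,\ |z|\le n^5\}$ fails with probability at most $6e^{-n^2/2}$. The event $E=\{2\le p\le3,\ |p'|\le n\}$ has probability between $0.021$ and $0.022$.

Steps 1–3 construct functions $f_s$ in the stated class and explicit functions $g,v$ of $(p,p')$ with the following properties.

- **(P1)** The functions $g$ and $v$ do not depend on $s$. They vanish unless $1/2\le|p|\le n$ and $|p'|\le n$.
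- **(P2)** We have $|v|\le n^{O(1)}$ everywhere, and $|v|\ge1/20$ on $E$.
- **(P3)** On $E_s$, we have $|f_s(x)-g-v\cos(2\pi z/p)|\le e^{-n^2/2}$.

**Step 1: A gate that reads the ratio $z/p$.** Let $\Theta=\{i/n^2:i\in\mathbb Z,\ |i|\le n^8\}$ and $\xi_\theta=\theta p-z$. We claim that, for $1/2\le|p|\le n$ and $|z|\le n^5$,

$$
\frac{|p|}{n^2\sqrt\pi}\sum_{\theta\in\Theta}e^{-\xi_\theta^2}\big(1,\ \xi_\theta,\ \xi_\theta^2,\ \cos2\pi\theta\big)
=\Big(1,\ 0,\ \tfrac12,\ e^{-\pi^2/p^2}\cos\tfrac{2\pi z}p\Big)+O(e^{-n^2}). \tag{5}
$$

For $|\theta|>n^6$ we have $|\xi_\theta|\ge|\theta|/4$. The sum may therefore be extended to $n^{-2}\mathbb Z$ within the stated error. Next,

$$
\int e^{-\xi_\theta^2}e^{-2\pi \mathrm i\lambda\theta}\,d\theta=\frac{\sqrt\pi}{|p|}\,e^{-\pi^2\lambda^2/p^2}e^{-2\pi \mathrm i\lambda z/p}.
$$

Inserting $\xi_\theta$ or $\xi_\theta^2$ multiplies this transform by a polynomial of degree at most two in $\lambda/p$.

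Poisson summation evaluates the transforms at $\lambda=ln^2$, or at $ln^2\pm1$ for the cosine, where $l\in\mathbb Z$. The terms with $l=0$ give the right side of (5). All others have $|\lambda/p|\ge|l|n/2$, and they sum to $O(e^{-n^2})$. This proves (5).

**Step 2: Rules that are not value-determined.** Choose $t_1\in\ker W$ and $t_2\in\mathbb R^t$ such that $e_1=Gt_1$ and $o=Wt_2$ are unit vectors. By the conditioning assumption, we can take $|t_1|,|t_2|\le\chi$. Complete $e_1$ to an orthonormal basis $e_1,e_2,U$ of $\mathbb R^d$.

Index the experts by $(\theta,i)\in\Theta\times\{0,1\}$, and set

$$
H_{\theta,i}=t_1\big(2\theta\zeta+(in^2-\theta^2)e_1\big)^\top+i\cos(2\pi\theta)\big(t_2e_1^\top-t_1(Gt_2)^\top\big),
\qquad c_{\theta,i}=-in^2 .
$$

All rows lie in $\operatorname{span}\{\zeta,e_1,Gt_2\}$. The bounds on $L$, the norms and the biases hold for large $n$.

The second term of $H_{\theta,i}$ contributes an antisymmetric matrix to $GH_{\theta,i}$, so it does not affect the score. Since $Wt_1=0$, the score and output of this expert are

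$$
z^2-\xi_\theta^2+in^2(p^2-1)\qquad\text{and}\qquad i\cos(2\pi\theta)\,p\,o .
$$

The softmax factorizes over $\theta$ and $i$. With $\sigma(a)=1/(1+e^{-a})$, we obtain

$$
f_s(x)=\sigma\big(n^2(p^2-1)\big)\,p\,o\ \frac{\sum_\theta e^{-\xi_\theta^2}\cos2\pi\theta}{\sum_\theta e^{-\xi_\theta^2}} .
$$

On the region in (P1), take $g=0$ and $v=\sigma(n^2(p^2-1))\,e^{-\pi^2/p^2}p\,o$. On $E$ we have $|v|\ge e^{-\pi^2/4}>1/20$, which gives (P2). Property (P3) follows from (5) when $|p|\ge1/2$. When $|p|<1/2$, it follows from $|f_s|\le e^{-3n^2/4}$.

**Step 3: Value-determined rules.** Now $\operatorname{range}G$ has dimension $n+2$. Choose $e_1,e_2,U$ to be an orthonormal basis of it. Put $\ell_\theta=\theta e_1-\zeta$, so that $\langle\ell_\theta,x\rangle=\xi_\theta$. For $\theta\in\Theta$, set

$$
Z_\theta=-\ell_\theta\ell_\theta^\top+n^2e_1e_1^\top+\chi\cos(2\pi\theta)\,(e_2e_1^\top-e_1e_2^\top),
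$$

$$
H_\theta=G^+Z_\theta,\qquad c_\theta=-n^2-2\log n .
$$

Add one null expert with $H=0$ and $c=0$. All rows lie in $\operatorname{span}\{\zeta,e_1,e_2\}$, and the size bounds again hold.

The columns of $Z_\theta$ lie in $\operatorname{range}G$, so $GH_\theta=Z_\theta$. Expert $\theta$ therefore has unnormalized weight $n^{-2}e^{n^2(p^2-1)}e^{-\xi_\theta^2}$. Its output is $WG^+Z_\theta x$, where

$$
Z_\theta x=\Big(n^2p-\frac{\xi_\theta^2}{p}\Big)e_1-\xi_\theta\Big(\frac zp e_1-\zeta\Big)+\chi\cos(2\pi\theta)\,(pe_2-p'e_1).
$$

Suppose that $x\in E_s$ and $|p|\ge1/2$. By (5), the non-null experts have total unnormalized weight $\mu(1+O(e^{-n^2}))$, where $\mu=\sqrt\pi\,e^{n^2(p^2-1)}/|p|$. Also by (5), the weighted mean of $\xi_\theta$ is $O(e^{-n^2})$. The secret vector $\zeta$ thus cancels from the output up to a negligible error.

On the region in (P1), define

$$
g=\frac{\mu}{1+\mu}\Big(n^2p-\frac1{2p}\Big)WG^+e_1,\qquad
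v=\frac{\mu}{1+\mu}\,\chi e^{-\pi^2/p^2}\,WG^+(pe_2-p'e_1).
$$

Then the error in (P3) is at most $n^{O(1)}e^{-n^2}$.

If instead $x\in E_s$ and $|p|<1/2$, the non-null experts have total weight at most $n^{O(1)}e^{-3n^2/4}$. By the definition of $Z_\theta$, their outputs are at most $n^{O(1)}$. So (P3) holds there too.

Finally, every $a\in\operatorname{range}G$ equals $\Gamma WG^+a$ by (3). Hence $|WG^+a|\ge|a|/\chi$, and (P2) follows as in Step 2.

**Step 4: Simulating the data.** Let $P_s$ be the law of $(x,y)$ under $f_s$, and let $\mathbb T=\mathbb R/\mathbb Z$. Define a randomized map $\mathcal T$ on $(a,b)\in\mathbb T^n\times\mathbb T$ as follows.

1. Draw all coordinates of $x$ other than $w$ from the standard Gaussian.
2. If $1/2\le|p|\le n$, draw $w$ from $N(0,I_n)$ conditioned on $n^2w/p\equiv a \pmod 1$. Otherwise draw it without conditioning.
3. Output $x$ and $y=g+v\cos(2\pi b)+N(0,I_h)$.

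The second step samples $n$ one-dimensional discrete Gaussians. Thus $\mathcal T$ is efficient, and it does not depend on $s$.

When $|p|\le n$, each coordinate of $n^2w/p$ has standard deviation at least $n$ under the Gaussian law. Its density modulo one is therefore within $3e^{-2\pi^2n^2}$ of $1$. Hence, for uniform $a$, the simulated $x$ is within $3ne^{-2\pi^2n^2}$ of Gaussian in total variation.

Whenever $v\neq0$, we have $\langle s,a\rangle\equiv z/p\pmod 1$. Two unit-covariance Gaussians are at total variation distance at most half the distance between their means. Together with (P3), this gives

$$
\mathrm{TV}\big(\mathcal T(a,\langle s,a\rangle),\,P_s\big)\le4^{-n}\qquad\text{for uniform }a. \tag{6}
$$

By the same Gaussian bound, for every $\phi$ with values in $[-1,1]$, the function $\psi(a,b)=\mathbb E\,\phi(\mathcal T(a,b))$ is $D$-Lipschitz in $b$. Here $D=2\pi\sup|v|=n^{O(1)}$.

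**Step 5: The SQ bound.** Fix a query $\phi$, and expand $\psi(a,b)=\sum_l\psi_l(a)e^{2\pi \mathrm ilb}$. The Lipschitz bound gives $\sum_l l^2|\psi_l(a)|^2\le D^2/(4\pi^2)$ for each $a$. In particular, the series converges absolutely, with a bound uniform in $a$.

For independent uniform $a$ and $b$, we therefore have

$$
\delta_s:=\mathbb E\,\psi(a,\langle s,a\rangle)-\mathbb E\,\psi(a,b)=\sum_{l\ne0}\widehat{\psi_l}(-ls).
$$

For each $l\neq0$, the frequencies $-ls$ are distinct as $s$ varies. The Cauchy–Schwarz and Bessel inequalities yield

$$
\sum_{s\in\{0,1\}^n}|\delta_s|^2\le\frac{\pi^2}3\sum_{l\ne0}l^2\,\mathbb E|\psi_l(a)|^2\le\frac{D^2}{12}.
$$

Consider a learner that makes at most $2^{n/4}$ queries of tolerance $\tau\ge2^{-n/4}$. Fix its random coins, and answer each query with $\mathbb E\,\psi(a,b)$. By (6), this answer is valid for $P_s$ unless $|\delta_s|>\tau/2$. Each query excludes at most $D^2/(3\tau^2)$ secrets. So the whole transcript is valid for all but $2^{3n/4}D^2/3$ secrets in $\{0,1\}^n$.

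For distinct $s,s'\in\{0,1\}^n$ and uniform $a$,

$$
\mathbb E\big(\cos2\pi\langle s,a\rangle-\cos2\pi\langle s',a\rangle\big)^2\ge1 .
$$

Restricting to $E\cap E_s\cap E_{s'}$ and using (P2) and (P3), we get $\|f_s-f_{s'}\|_2\ge0.007$. The output on this transcript is thus accurate for at most one secret.

Averaging over the coins and a uniform secret, the learner succeeds with probability $o(1)$. This proves (a).

**Step 6: The LWE reduction.** Given a sample $(a^\circ,b^\circ)$ modulo $q$, draw $\upsilon$ uniformly from $[0,1)^n$. Set $a=(a^\circ+\upsilon)/q$ and $b=b^\circ/q$, and apply $\mathcal T$. The vector $a$ is uniform on $\mathbb T^n$.

For an LWE sample, $b$ is within $(n^2+n)/q$ of $\langle s,a\rangle$ modulo one. By Step 4, the joint law of $m$ converted samples is then within

$$
m\big(4^{-n}+D(n^2+n)/q\big)=o(1)
$$

of $P_s^{\otimes m}$ in total variation, provided $C$ is large enough.

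Run the learner on $m$ converted samples, cutting it off at time $T$. On $E$, let $\hat c(x)$ be $\langle\hat f(x)-g,v\rangle/|v|^2$ clipped to $[-1,1]$. Set $\hat c=0$ if the learner or the evaluation exceeds the time bound. On a fresh converted sample, consider the statistic

$$
Y=\mathbf 1_E\,\hat c(x)\cos(2\pi b)\in[-1,1].
$$

In the uniform case, $b$ is independent of $x$ and $\hat f$, so $\mathbb EY=0$.

In the LWE case, suppose that the learner succeeds. On $E\cap E_s$, we have $|\hat c-\cos(2\pi z/p)|\le20|\hat f-f_s|+o(1)$. Since $\mathbb E\cos^2(2\pi\langle s,a\rangle)\ge1/2$, it follows that

$$
\mathbb EY\ge\tfrac12\mathbb P(E)-20\cdot10^{-3}\sqrt{\mathbb P(E)}-o(1)\ge0.007 .
$$

A constant number of fresh samples separates these two means with error probability at most $0.01$. The advantage is at least $2/3-0.02-o(1)\ge1/2$. This proves (b). ∎

### A.2. Proof of Proposition 6.1

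All functions below are smooth, with derivatives of polynomial growth. This justifies differentiation under the expectation and Gaussian integration by parts.

**Step 1: Convexity.** Since $G^\top w=0$, the score of expert $j$ at $u+w$ is $u^\top GH_j(u+w)+c_j$. This is affine in $w$. Hence

$$
P\,\nabla^2F\,P=\operatorname{Cov}_{j\sim\pi}\big(PH_j^\top G^\top u\big)\succeq0 .
$$

Taking $S=\mathcal K$ shows that $\nabla^2F$ is positive semidefinite on $\mathcal K^\perp$. This proves the monotonicity of $\mathcal D$.

By integration by parts, we may define

$$
a(u):=\mathbb E_w\langle w,\nabla F(u+w)\rangle=\mathbb E_w\operatorname{tr}(P\,\nabla^2F\,P).
$$

Then $0\le a(u)\le R^2|u|^2$ and $\mathcal D(S)=\mathbb E\,a(u)$.

**Step 2: The routing bound.** Because the scores are affine in $w$,

$$
\mathrm{KL}\big(\pi(u+w)\,\|\,\pi(u)\big)=\langle w,\nabla F(u+w)\rangle-F(u+w)+F(u).
$$

Jensen's inequality gives $\mathbb E_wF(u+w)\ge F(u)$. Taking expectations proves the first inequality of the proposition.

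**Step 3: A differential inequality along rays.** Let $\mathcal E_u=\langle u,\nabla_u\rangle$ and $\mathcal E_w=\langle w,\nabla_w\rangle$. These operators commute. Put $g(x)=\langle x,\Gamma f(x)\rangle$. Euler's identity for quadratic forms and (3) give

$$
(\mathcal E_u+\mathcal E_w)F=2\sum_j\pi_j\,x^\top GH_jx=2g,
$$

which is (4). By convexity in $w$,

$$
\mathcal E_w^2F=\mathcal E_wF+w^\top\nabla^2F\,w\ \ge\ \mathcal E_wF .
$$

Using integration by parts again, define

$$
b(u):=\mathbb E_w\,\mathcal E_wg=\mathbb E_w\big[g\,(|w|^2-\operatorname{tr}P)\big].
$$

Apply $\mathcal E_w$ to (4) and average over $w$. This gives $2b\ge\mathcal E_ua+a$, or equivalently

$$
\frac{d}{d\lambda}\big[\lambda\,a(\lambda u)\big]\le2\,b(\lambda u).
$$

Integrating over $\lambda\in[\lambda_0,1]$, we obtain

$$
a(u)\le\lambda_0^3R^2|u|^2+2\int_{\lambda_0}^1b(\lambda u)\,d\lambda .
$$

**Step 4: Change of measure.** The integrand in the definition of $\omega$ is the density of $\lambda u$ with respect to the law of $u$. Therefore

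$$
\mathcal D(S)\le\lambda_0^3R^2\dim S+2\,\mathbb E[\omega(u)b(u)] .
$$

The range of $\Gamma$ lies in $\mathcal K$, so $g=\sum_{i,l}\Gamma_{il}\,x_if_l$ with $|\Gamma_{il}|\le\chi$. Since $\mathbb E[y\mid x]=f(x)$, we have $\mathbb E[\omega b]=\sum_{i,l}\Gamma_{il}\operatorname{tr}T_{il}(S)$. This proves the second inequality. ∎

### A.3. Proof of Theorem 5.2

We may assume $R,\chi,r\ge1$ and $\epsilon\le1$. Set

$$
\epsilon_1=\frac\epsilon{20},\qquad \alpha=\Big(\frac{\epsilon_1^2}{5rR^2}\Big)^2,\qquad m_*=k+3r,\qquad \lambda_0=\frac{\alpha}{2R^2m_*},\qquad \tau=\frac{\alpha}{8\chi khr}.
$$

While $\dim S\le m_*$, we have $0\le\omega\le\lambda_0^{-m_*}=\Lambda^{O(k+r)}$.

**Step 1: Structure and estimation of the matrices.** Write $f(x)=\varphi(G^\top x,Ax)$, where

$$
\varphi(p,z)=\sum_j\operatorname{softmax}_j(p^\top C_jz+c_j)\,WC_jz .
$$

A second derivative of $\varphi_l$ along a unit direction in $z$ equals twice a covariance plus a third mixed central moment. Hence $\|\nabla_z^2\varphi_l\|\le2R^2|p|+8R^3|p|^2|z|$.

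Integrating by parts twice in $w$ gives

$$
T_{il}(S)=PA^\top N_{il}AP,\qquad N_{il}=\mathbb E\big[\omega(u)\,x_i\,\nabla_z^2\varphi_l(G^\top x,Ax)\big]. \tag{7}
$$

Since $|G^\top x|\le|\Pi_{\mathcal K}x|$, we have $\|N_{il}\|\le\Omega$ for a known bound $1\le\Omega=\Lambda^{O(k+r)}$. Put

$$
\delta=\big(\tau/(2\Omega)\big)^4\le\tfrac1{16},\qquad \eta=\tau\delta^{1/4}/2 .
$$

To estimate $T_{il}$, clip $V=\omega(u)x_iy_l$ to $[-B,B]$, and average the clipped value times $ww^\top-P$. Call the result $\hat T_{il}$.

Clipping changes $V$ by at most $V^2/B$. By Cauchy–Schwarz, the bias in operator norm is at most $(2\,\mathbb EV^4)^{1/2}/B$. Since $|f(x)|\le R|Ax|$, this is at most $\eta/2$ for some $B=\Lambda^{O(k+r)}$.

For a fixed unit vector, the quadratic form of each summand is subexponential with norm $O(B)$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points. It shows that

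$$
O\big((B/\eta)^2(d+\log(khr))\big)=d\,\Lambda^{O(k+r)}
$$

fresh samples per round give $\|\hat T_{il}-T_{il}\|\le\eta$ for all $i,l$ and all rounds, with probability at least $0.95$. Assume this event from now on.

**Step 2: The search stops after fewer than $3r$ additions.** We use a determinant potential, as in the analysis of linear bandits (Abbasi-Yadkori et al., 2011). Let

$$
\Phi(S)=\det(\delta I_r+APA^\top)\in\big[\delta^r,(1+\delta)^r\big].
$$

Suppose the algorithm adds a unit eigenvector $v$ of $\hat T_{il}$ with eigenvalue $\mu$, where $|\mu|>\tau$. Then $v\perp S$. Put $J=AP$. From $v=\hat T_{il}v/\mu$ and (7), we get

$$
v=J^\top\zeta+e,\qquad |\zeta|\le\Omega/\tau,\qquad |e|\le\eta/\tau .
$$

The update replaces $JJ^\top$ by $JJ^\top-Jvv^\top J^\top$. By the matrix determinant lemma, $\Phi$ is multiplied by

$$
1-v^\top J^\top(\delta I+JJ^\top)^{-1}Jv=\big|\sqrt\delta\,(\delta I+J^\top J)^{-1/2}v\big|^2 .
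$$

Both $(\delta I+J^\top J)^{-1/2}J^\top$ and $\sqrt\delta\,(\delta I+J^\top J)^{-1/2}$ have norm at most one. The factor is therefore at most

$$
\big(\sqrt\delta\,|\zeta|+|e|\big)^2\le\big(\tfrac12\delta^{1/4}+\tfrac12\delta^{1/4}\big)^2=\delta^{1/2}.
$$

After $j$ additions, this gives $\delta^{-j/2}\le(1+1/\delta)^r\le\delta^{-5r/4}$. Hence $j\le5r/2<3r$.

The search thus ends with $\dim S\le m_*$ and $\|\hat T_{il}\|\le\tau$ for all $i,l$. Each $T_{il}$ then has norm at most $2\tau$, and by (7) it has rank at most $r$. Proposition 6.1 gives

$$
\mathcal D(S)\le\alpha/2+4\chi khr\tau=\alpha. \tag{8}
$$

**Step 3: Regression.** Put $Z(x)=\sum_j\pi_j(x)WH_j$, so that $f(x)=Z(x)x$. Let $S_1\supseteq S$ be a subspace, let $\Pi'$ be any orthogonal projector, and put $\Delta=\|\pi(x)-\pi(\Pi_{S_1}x)\|_{\ell^1}$.

By (8), Proposition 6.1 and Pinsker's inequality, $\mathbb E\Delta^4\le4\,\mathbb E\Delta^2\le8\alpha$. Also $\mathbb E|A\Pi'x|^4\le3r^2$. By Cauchy–Schwarz,

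$$
\mathbb E\big|\big(Z(x)-Z(\Pi_{S_1}x)\big)\Pi'x\big|^2\le R^2\,\mathbb E\big[\Delta^2|A\Pi'x|^2\big]\le5rR^2\sqrt\alpha=\epsilon_1^2 . \tag{9}
$$

In particular, the function $f^\flat(x)=Z(u)x=f(u)+Z(u)w$ satisfies $\|f-f^\flat\|_2\le\epsilon_1$.

Let $m=\dim S$, and take the cube $Q=[-\rho,\rho]^m\subset S$. We have

$$
\mathbb E\big[|f^\flat|^2\mathbf 1_{u\notin Q}\big]\le\sqrt3\,rR^2\big(2me^{-\rho^2/2}\big)^{1/2},
$$

which is at most $\epsilon_1^2/2$ for some $\rho=O(\sqrt{\log\Lambda})$.

Along a unit direction, the derivative of $Z$ has Frobenius norm at most $2R^2|x|$. That of $f$ has norm at most $R+2R^2|x|^2$. So both are $\Lambda^{O(1)}$-Lipschitz on $Q$.

Partition $Q$ into cubes of sufficiently small side $\Lambda^{-O(1)}$. There are $\Lambda^{O(m)}$ cells, and each cell $C$ has Gaussian mass $p_C\ge\Lambda^{-O(m)}$. Let $w_i$ be orthonormal coordinates on $S^\perp$. The functions

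$$
p_C^{-1/2}\mathbf 1_C(u),\qquad p_C^{-1/2}\mathbf 1_C(u)\,w_i
$$

are orthonormal. Let $\mathcal H$ be their span with coefficients in $\mathbb R^h$. Freezing $f(u)$ and $Z(u)$ at the center of each cell shows that $f^\flat$ is within $\epsilon_1$ of $\mathcal H$. Hence $f$ is within $2\epsilon_1$ of $\mathcal H$.

For each basis function $\phi$, estimate $\mathbb E[y\phi(x)]$ by an average over $N$ fresh samples. Let $\hat f\in\mathcal H$ have these coefficients. Its expected squared distance from the projection of $f$ onto $\mathcal H$ is at most

$$
\frac1N\sum_C\mathbb E\big[|y|^2(1+|w|^2)\ \big|\ u\in C\big]\le\frac{d\,\Lambda^{O(m)}}N .
$$

Here we used $|f(x)|\le R(|u|+|Aw|)$ and Cauchy–Schwarz. By Markov's inequality, $N=d\,\Lambda^{O(m)}$ makes this distance at most $\epsilon_1$ with probability at least $0.95$. On that event,

$$
\|\hat f-f\|_2\le3\epsilon_1,\qquad \|\hat f-f^\flat\|_2\le4\epsilon_1 .
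$$

**Step 4: The down-projection.** Write $\hat f=\hat a(u)+\hat Z(u)w$, with $\hat Z=\hat ZP$. The constant and linear parts in $w$ are orthogonal, so

$$
\mathbb E\|\hat Z(u)-Z(u)P\|_F^2\le(4\epsilon_1)^2 .
$$

Let $S'\subseteq S^\perp$ be spanned by the top $r$ eigenvectors of $\mathbb E[\hat Z^\top\hat Z]$, omitting any with eigenvalue zero. Put $\hat S=S\oplus S'$. Its dimension is at most $k+4r$.

The rows of every $Z(u)P$ lie in the row space of $AP$, which has dimension at most $r$. By the optimality of principal components, $\mathbb E\|\hat Z(I-\Pi_{S'})\|_F^2\le(4\epsilon_1)^2$. The triangle inequality then gives

$$
\mathbb E\|Z(u)(I-\Pi_{\hat S})\|_F^2\le(8\epsilon_1)^2 .
$$

With $\hat x=\Pi_{\hat S}x$, decompose

$$
f(x)-f(\hat x)=\big(Z(x)-Z(u)\big)x+Z(u)(x-\hat x)+\big(Z(u)-Z(\hat x)\big)\hat x .
$$

The first term has $L^2$ norm at most $\epsilon_1$, by (9). The second has norm at most $8\epsilon_1$, because $x-\hat x$ is independent of $u$. The third has norm at most $2\epsilon_1$, by (9) applied to both $S$ and $\hat S$. Thus $\|f-f\circ\Pi_{\hat S}\|_2\le11\epsilon_1\le\epsilon$.

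The routing guarantee follows from Proposition 6.1, since $\mathcal D(\hat S)\le\mathcal D(S)\le\alpha\le\epsilon^2$.

**Step 5: Cost.** Forming and diagonalizing the matrices takes $d^3\Lambda^{O(k+r)}$ operations. The other steps take no more.

The algorithm uses the data only to estimate $d^2\Lambda^{O(k+r)}$ scalar expectations. Each variable has second moment at most $\Lambda^{O(k+r)}$, and accuracy $d^{-1}\Lambda^{-O(k+r)}$ suffices for each. Clipping at level $d\,\Lambda^{O(k+r)}$ turns them into statistical queries of tolerance $d^{-2}\Lambda^{-O(k+r)}$. In that implementation, we symmetrize each estimated matrix and restrict it to $S^\perp$. ∎

### A.4. Proof of Corollary 5.3

Put $m=k+4r$ and $\epsilon_2=\epsilon/(20\sqrt h)$. As in Step 3 above, fix a cube radius and a cell size with the following properties in every dimension up to $m$:

- Every function (2) with trunks of norm at most $R$ varies by at most $\epsilon_2$ on a cell.
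- The function $2R|x|$ has $L^2$ norm at most $\epsilon/4$ outside the cube.
- Every cell has mass at least $p_0=\Lambda^{-O(m)}$.

Run the algorithm of Theorem 5.2 with accuracy $\epsilon_2\sqrt{p_0}$, and place this grid in $\hat S$.

The function $f^\circ=f\circ\Pi_{\hat S}$ has the form (2) with trunks $W^+WH_j\Pi_{\hat S}$. This uses $\ker W\subseteq\ker G$ and $\hat S\supseteq\operatorname{range}G$. These trunks lie in a known ball of radius $R$ and dimension at most $hm$.

Moving each trunk by at most $\beta$ changes the function at $x$ by at most $\beta|x|+2R\beta|x|^3$. So the ball has a net $\mathcal N$ of size $\Lambda^{O(hm)}$ such that rounding the trunks to $\mathcal N$ changes $f^\circ$ by at most $\epsilon_2$ on the cube.

For a cell $C$ with center $x_C$, let $y_C$ be the mean label of fresh samples with $\Pi_{\hat S}x\in C$. Three errors separate $y_C$ from $f^\circ(x_C)$:

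- The conditional mean of $f-f^\circ$ is at most $\|f-f^\circ\|_2/\sqrt{p_0}\le\epsilon_2$.
- The variation of $f^\circ$ on $C$ is at most $\epsilon_2$.
- With $\Lambda^{O(m)}$ samples, the sampling error is at most $\epsilon_2$ in all cells, with probability at least $0.9$.

Hence $|y_C-f^\circ(x_C)|\le3\epsilon_2$. Now find a probability vector $(\mu_H)_{H\in\mathcal N}$ such that, for every cell $C$ and coordinate $l$,

$$
\Big|\sum_H\mu_H\,e^{x_C^\top GHx_C}\,(WHx_C-y_C)_l\Big|\le5\epsilon_2\sum_H\mu_H\,e^{x_C^\top GHx_C}.
$$

This is a linear program. The rounded version of $f^\circ$ satisfies it with $4\epsilon_2$ in place of $5\epsilon_2$, if $\mu_H$ is proportional to the sum of $e^{c_j}$ over the trunks rounded to $H$. The slack allows all coefficients to be rounded to $\Lambda^{O(1)}$ bits.

Any solution defines a function $\tilde f$ of the form (2), with trunks $H$ and biases $\log\mu_H$ for $\mu_H>0$. Its trunks have rows in $\hat S$ and norm at most $R$. On the cube,

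$$
|\tilde f-f^\circ|\le5\sqrt h\,\epsilon_2+3\epsilon_2+2\epsilon_2\le\epsilon/2 .
$$

Outside the cube, $|\tilde f-f^\circ|\le2R|\Pi_{\hat S}x|$. Therefore $\|\tilde f-f\|_2\le\epsilon/2+\epsilon/4+\epsilon_2\le\epsilon$.

The call to Theorem 5.2 costs $d^3\Lambda^{O(m^2)}$. Building and solving the linear program costs $\operatorname{poly}(d,t)\,\Lambda^{O(hm)}$. ∎
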